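# A Short Proof of Constructive $Q$-Matrix Identifiability via Spans of Item Response Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu (2026) showed how to recover the $Q$-matrix of a cognitive diagnostic model from the ranks of unfoldings of the response distribution, when each attribute has two pure items and every attribute profile has positive probability. We give a short proof of this theorem, for binary and polytomous responses at once. The ranks are computed as dimensions of spaces spanned by products of item response functions. One rank criterion then becomes an inclusion of subspaces, and the other follows because a quadratic has at most two roots. In place of generic parameters, we assume that $Q$ records the actual dependence of items on attributes, and that no two multi-attribute items are noisy versions of the same Boolean function of the attributes. Both conditions are necessary for the original rank criteria to be correct. They hold in main-effect models with nonzero effects, and generically in saturated models. An example shows that the second cannot be replaced by merely excluding the DINA and DINO models. When it is dropped, we describe all $Q$-matrices compatible with the distribution and the remaining assumptions.

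**Keywords:** Cognitive diagnostic model; Constructive proof; Identifiability; Item response function; $Q$-matrix; Tensor unfolding

## 1. Introduction

A cognitive diagnostic model (CDM) explains the responses to $J$ items by $K$ binary latent attributes. Its $Q$-matrix (Tatsuoka, 1983) lists the attributes that each item measures. The attributes may act through a Boolean gate, as in the DINA and DINO models (Junker and Sijtsma, 2001; Templin and Henson, 2006). They may also act through main effects (Maris, 1999; de la Torre, 2011), or through main effects and all interactions (von Davier, 2008; Henson et al., 2009; de la Torre, 2011). In each case, learning $Q$ from data presupposes that the distribution of the responses determines it.

Most results on this question rest either on Kruskal's (1977) theorem for three-way arrays (Allman et al., 2009; Culpepper, 2019; Fang et al., 2019) or on an analysis of moment equations (Liu et al., 2013; Chen et al., 2015; Xu and Shang, 2018; Gu and Xu, 2021). Gu (2026) took a third route. For main-effect and saturated CDMs with two pure items per attribute, that paper reconstructs $K$ and $Q$ from two rank criteria on unfoldings of the probability tensor. A companion preprint (Gu, 2025) develops the approach for bipartite graphical models, and we know of no other proof of the theorem. The criteria are simple, but their published proof is not. It uses four lemmas, Kronecker and Khatri–Rao factorizations, an inequality for Kruskal ranks, a generic rank lemma of Allman et al. (2009), and four cases for the overlap of two $\mathbf q$-vectors.

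We prove the same criteria from one elementary lemma. Regard the conditional probabilities of the response patterns of a set of items as functions of the attribute profile, and take their linear span. One pure item per attribute is enough to span all functions. So when the columns of an unfolding include such items, its rank is the dimension of the span belonging to its rows. Both criteria follow in a few lines. The whole argument is in Appendix A and uses only basic linear algebra.

The proof has two further benefits. First, it replaces genericity by explicit conditions, which are exactly those under which the criteria are correct. Second, it shows what happens at the excluded parameters. There $Q$ can fail to be identifiable, but it remains identifiable if the exceptional items are monotone and the other assumptions hold.

The rank criteria and the recovery procedure are due to Gu (2025, 2026). Ranks of unfoldings were used earlier for latent trees (Eriksson, 2005). Our starting point, the factorization (2), is standard, and Lee and Gu (2025) use it to identify $K$. Products of response functions form the rows of the $T$-matrix of Liu et al. (2013), and their spans are studied by Gordon and Schulman (2021). The latter show that a subspace invariant under entrywise multiplication by a vector decomposes along that vector's level sets. Our quadratic step is a two-dimensional instance of this idea, proved directly. Our contribution is to reduce the identifiability theorem to these elementary facts.

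Section 2 sets up the model and the spans. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Unfoldings and Spans of Response Functions in a CDM

### 2.1. Model Setup

Write $[M]=\{1,\dots,M\}$. Item $j\in[J]$ has response $R_j\in\{0,\dots,C_j-1\}$, where $C_j\ge2$ may vary with $j$. The attribute profile is $\mathbf A\in\{0,1\}^K$, with $K\ge1$. Put

$$
p_{\boldsymbol\alpha}=\mathbb P(\mathbf A=\boldsymbol\alpha),\qquad
\lambda_{j,c}(\boldsymbol\alpha)=\mathbb P(R_j=c\mid \mathbf A=\boldsymbol\alpha),\qquad
\boldsymbol\lambda_j=(\lambda_{j,0},\dots,\lambda_{j,C_j-1}).
$$

The responses are independent given $\mathbf A$. The matrix $Q=(q_{jk})\in\{0,1\}^{J\times K}$ has rows $\mathbf q_j$, and $\boldsymbol\lambda_j$ is a function of the coordinates $\alpha_k$ with $q_{jk}=1$.

Item $j$ *measures* attribute $k$ if $q_{jk}=1$. It is *pure for $k$* if $\mathbf q_j$ is the unit vector $\mathbf e_k$, and it is a *multi-attribute item* if it measures at least two attributes. A function *depends on $\alpha_k$* if it takes different values at some two profiles that differ only in coordinate $k$.

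**Example 1** (Main-effect and saturated CDMs). Let

$$
\boldsymbol\lambda_j(\boldsymbol\alpha)=g_j\big(\eta_j(\boldsymbol\alpha)\big),\qquad
\eta_j(\boldsymbol\alpha)=\beta_{j0}+\sum_{L\in\mathcal L_j}\beta_{j,L}\prod_{k\in L}\alpha_k, \tag{1}
$$

where $g_j$ is injective and the coefficients are real numbers or real vectors. In a *main-effect* model, $\mathcal L_j$ consists of the singletons $\{k\}$ with $q_{jk}=1$. In a *saturated* model, it consists of all nonempty subsets of $\{k:q_{jk}=1\}$.

For binary responses, the identity, logit and log links give the additive CDM, the linear logistic model and the reduced RUM in the main-effect case. The identity and logit links give the GDINA model and the log-linear CDM in the saturated case. Cumulative and multinomial logit links give polytomous versions.

The proof of the main theorem will not use the form (1).

### 2.2. Tensor Unfoldings

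Let $\mathcal T$ be the $C_1\times\dots\times C_J$ tensor of response pattern probabilities. For disjoint $S,U\subseteq[J]$, the *unfolding* $[\mathcal T]_{S,U}$ is the joint probability table of $\mathbf R_S=(R_j)_{j\in S}$ and $\mathbf R_U$. We write $[\mathcal T]_{S,:}$ when $U=[J]\setminus S$.

Let $\Lambda_S$ be the matrix with one row for each pattern $\mathbf r$ of $\mathbf R_S$, one column for each profile $\boldsymbol\alpha$, and entries $\prod_{j\in S}\lambda_{j,r_j}(\boldsymbol\alpha)$. For $S=\varnothing$ it is a row of ones. Conditional independence gives

$$
[\mathcal T]_{S,U}=\Lambda_S\,\operatorname{diag}(\mathbf p)\,\Lambda_U^{\top}. \tag{2}
$$

### 2.3. Spans of Response Functions

Let $V_S$ be the row space of $\Lambda_S$, viewed as a space of real functions on $\{0,1\}^K$, and write $V_j=V_{\{j\}}$. Expanding products shows that

$$
V_S=\operatorname{span}\Big\{\prod_{j\in S}f_j:\ f_j\in V_j\Big\}. \tag{3}
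$$

Each $V_j$ contains the constant function $1=\sum_c\lambda_{j,c}$. Hence $V_S\subseteq V_{S'}$ whenever $S\subseteq S'$.

For $L\subseteq[K]$, let $F_L$ be the space of all functions of $(\alpha_k)_{k\in L}$. It has dimension $2^{|L|}$, is closed under products, and is spanned by the monomials $\prod_{k\in L'}\alpha_k$ with $L'\subseteq L$.

### 2.4. A Toy Example Illustrating the Argument

Take the five-item design used by Gu (2026). Items 1 and 2 are pure for the first attribute, items 3 and 4 are pure for the second, and item 5 measures both. If the pure items are informative, then

$$
V_1=V_2=\operatorname{span}\{1,\alpha_1\},\qquad V_3=V_4=\operatorname{span}\{1,\alpha_2\}.
$$

Since $\alpha_1^2=\alpha_1$, combining items 1 and 2 produces no new function, and $[\mathcal T]_{\{1,2\},:}$ has rank at most 2. Combining items 2 and 4 produces $1,\alpha_1,\alpha_2,\alpha_1\alpha_2$, which span all functions. If all $p_{\boldsymbol\alpha}>0$, then (2) gives

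$$
\operatorname{rank}[\mathcal T]_{\{1,5\},\{2,4\}}=\dim V_{\{1,5\}}.
$$

Item 1 already supplies every function of $\alpha_1$. So this dimension exceeds 2 exactly when item 5 depends on $\alpha_2$, which determines $q_{52}$.

## 3. Identifiability Theory

### 3.1. CDMs with Binary or Polytomous Responses

**Assumption 1.** Every attribute has at least two pure items, and $p_{\boldsymbol\alpha}>0$ for all $\boldsymbol\alpha$.

The other rows of $Q$ are arbitrary. They may be zero, or there may be none.

**Assumption 2.** $\boldsymbol\lambda_j$ depends on $\alpha_k$ if and only if $q_{jk}=1$.

For pure items, this is the non-degeneracy condition of Gu (2026, Definitions 1 and 2).

**Definition 1** (Two-valued items). Item $j$ is *two-valued* if $\boldsymbol\lambda_j(\boldsymbol\alpha)$ takes exactly two values as $\boldsymbol\alpha$ varies. Its *split* is the partition of $\{0,1\}^K$ into the two level sets of $\boldsymbol\lambda_j$.

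A two-valued item is thus a noisy version of one Boolean function of the attributes. Examples are informative pure, DINA and DINO items. The next assumption is our form of the non-DINA/DINO condition.

**Assumption 3.** No two multi-attribute items are two-valued with the same split.

**Theorem 1.** *Consider a CDM with binary or polytomous responses that satisfies Assumptions 1–3. The following procedure recovers $K$, and recovers $Q$ up to a column permutation, from $\mathcal T$ alone.*

1. *Set aside the items $j$ with $\operatorname{rank}[\mathcal T]_{\{j\},:}=1$. Link two remaining items $i\ne j$ if $\operatorname{rank}[\mathcal T]_{\{i,j\},:}\le2$. Let $K$ be the number of connected components with at least two items, and choose distinct items $s_k,u_k$ from the $k$th such component.*
2. *Put $S=\{s_1,\dots,s_K\}$ and $U=\{u_1,\dots,u_K\}$, and assign the row $\mathbf e_k$ to $s_k$ and $u_k$. For $j\notin S\cup U$, set $q_{jk}=1$ if $\operatorname{rank}[\mathcal T]_{(S\setminus\{s_k\})\cup\{j\},\,U}>2^{K-1}$, and set $q_{jk}=0$ otherwise.*

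*In particular, two such models with the same response distribution have the same number of attributes and, up to a column permutation, the same $Q$-matrix.*

One proposition justifies each step.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) $\operatorname{rank}[\mathcal T]_{\{j\},:}=1$ if and only if $\mathbf q_j=\mathbf 0$.*

*(b) Let $i\ne j$ have nonzero $\mathbf q$-vectors. Then $\operatorname{rank}[\mathcal T]_{\{i,j\},:}\le2$ if and only if $i$ and $j$ are two-valued with the same split. Under Assumption 3, this holds if and only if $\mathbf q_i=\mathbf q_j=\mathbf e_k$ for some $k$.*

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. For each $k$, let $s_k\neq u_k$ be pure for $k$, and put $S=\{s_1,\dots,s_K\}$ and $U=\{u_1,\dots,u_K\}$. For all $j\notin S\cup U$ and $k\in[K]$,*

$$
\operatorname{rank}[\mathcal T]_{(S\setminus\{s_k\})\cup\{j\},\,U}>2^{K-1}
\quad\text{if and only if}\quad q_{jk}=1.
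$$

### 3.2. Main-Effect and Saturated CDMs

The assumptions are easy to check in the standard families.

**Proposition 3.** *Consider the models of Example 1.*

*(a) In a main-effect model, Assumptions 2 and 3 hold whenever $\beta_{j,\{k\}}\ne0$ for all $j,k$ with $q_{jk}=1$.*

*(b) In a saturated model, they hold for all coefficients outside a finite union of proper linear subspaces.*

**Remark 1** (Relation to the original statements). Theorems 1 and 2 of Gu (2026) assume Assumption 1, non-degenerate pure items, and a main-effect or saturated model other than DINA or DINO. Their proof also uses Assumption 2, at equation (B.3), and generic parameters, in Lemma A.3. Theorem 1 and Proposition 3 contain the result proved there.

In fact, Theorem 1 covers every parameter value at which the original rank criteria are correct. To see this, suppose that Assumption 1 holds and the pure items are non-degenerate. If Assumption 2 fails at an entry $(j,k)$, apply Proposition 2 to the matrix of actual dependences. The second criterion then returns 0, although $q_{jk}=1$. If Assumption 2 holds and Assumption 3 fails, Proposition 1(b) shows that the first criterion declares two multi-attribute items pure.

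The original theorems cannot be read as holding at all parameter values outside DINA and DINO. Without Assumption 2, one could change a 0 to a 1 in the row of a multi-attribute item and give the new effects zero coefficients. The next example shows that adding Assumption 2 is still not enough.

**Example 2** (A non-identifiable GDINA model). Let $K=2$ and $J=6$, with binary responses and any positive $\mathbf p$. Write $\alpha_1\oplus\alpha_2=\alpha_1+\alpha_2-2\alpha_1\alpha_2$, and let

$$
\lambda_{j,1}(\boldsymbol\alpha)=
\begin{cases}
0.2+0.6\,\alpha_1, & j=1,2,\\
0.2+0.6\,\alpha_2, & j=3,4,\\
0.2+0.6\,(\alpha_1\oplus\alpha_2), & j=5,6.
\end{cases}
$$

This GDINA model satisfies Assumptions 1 and 2, and items 5 and 6 are neither DINA nor DINO items. Now take $\mathbf A'=(A_1,A_1\oplus A_2)$ as the attribute profile. Since $A_2=A_1'\oplus A_2'$, we obtain a second model of the same kind with the same response distribution. The two $Q$-matrices are

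$$
Q^\top=\begin{pmatrix}1&1&0&0&1&1\\0&0&1&1&1&1\end{pmatrix},\qquad
Q'^\top=\begin{pmatrix}1&1&1&1&0&0\\0&0&1&1&1&1\end{pmatrix}.
$$

Item 3 is pure in $Q$ but not in $Q'$, so no column permutation relates them.

### 3.3. CDMs with Repeated Two-Valued Items

This subsection goes beyond the original theorem and is not used in the proof of Theorem 1. It shows that, under Assumptions 1 and 2, every competing $Q$-matrix comes from relabeling the profiles, as in Example 2.

Call a CDM *admissible* if it satisfies Assumptions 1 and 2. No parametric form is imposed. Call a split *monotone* if one of its two blocks is upward closed in the coordinatewise order.

**Definition 2** (Frames). A *frame* is a list of $2K$ distinct items $s_1,u_1,\dots,s_K,u_K$ such that Step 1 links $s_k$ to $u_k$ for each $k$, and

$$
\operatorname{rank}[\mathcal T]_{\{s_1,\dots,s_K\},\{u_1,\dots,u_K\}}=2^K.
$$

Its *output* is the matrix that Step 2 produces from these items.

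**Theorem 2.** *Let $\mathcal T$ come from an admissible model with $K$ attributes and matrix $Q$.*

*(a) The largest rank of an unfolding is $2^K$. Thus $\mathcal T$ determines $K$, the frames and their outputs.*

*(b) The $Q$-matrices of the admissible models with tensor $\mathcal T$ are exactly the outputs of the frames.*

*(c) Suppose that every split shared by two two-valued multi-attribute items of the given model is monotone. Then every frame outputs $Q$, up to a column permutation.*

The hypothesis of (c) is vacuous under Assumption 3. Hence the uniqueness statement in Theorem 1 needs Assumption 3 for only one of the two models. The hypothesis also holds for DINA and DINO models, and for all binary-response models whose success probabilities are nondecreasing in $\boldsymbol\alpha$.

Part (a) is the rank argument of Lee and Gu (2025). Monotonicity is a customary way to rule out relabelings (e.g., Xu and Shang, 2018). Within the DINA family, Lin and Xu (2026) identify $Q$ under conditions that do not require pure items. Part (c) does require them, but it allows the competing model to be any admissible one.

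## 4. Discussion

The unfolding theorem rests on two facts about functions on $\{0,1\}^K$. Products of the coordinates span all functions, and a nonconstant function whose square is an affine function of itself takes exactly two values. The first fact turns ranks into dimensions, and the second identifies the pairs of items with low rank. Neither involves the link function or the number of response categories, so one argument serves for all the models.

Our results concern $K$ and $Q$ at the population level. They do not assert that the item parameters or the proportions are identifiable, and they leave open what the ranks reveal when some profiles have probability zero. Proposition 1 also bears on the finite-sample version of the procedure suggested by Gu (2026). Two multi-attribute items that are close to sharing a split give an unfolding that is close to having rank two. It would be useful to know whether the full-rank check in Definition 2 helps an estimator to reject such pairs.

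## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, 37(6A):3099–3132.

Chen, Y., Liu, J., Xu, G., and Ying, Z. (2015). Statistical analysis of Q-matrix based diagnostic classification models. *Journal of the American Statistical Association*, 110(510):850–866.

Culpepper, S. A. (2019). An exploratory diagnostic model for ordinal responses with binary attributes: Identifiability and estimation. *Psychometrika*, 84(4):921–940.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika*, 76:179–199.

Eriksson, N. (2005). Tree construction using singular value decomposition. In Pachter, L. and Sturmfels, B., editors, *Algebraic Statistics for Computational Biology*. Cambridge University Press.

Fang, G., Liu, J., and Ying, Z. (2019). On the identifiability of diagnostic classification models. *Psychometrika*, 84(1):19–40.

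Gordon, S. L. and Schulman, L. J. (2021). Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

Gu, Y. (2026). Constructive Q-matrix identifiability via novel tensor unfolding. *Psychometrika*, 91:131–150.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31:449–472.

Henson, R. A., Templin, J. L., and Willse, J. T. (2009). Defining a family of cognitive diagnosis models using log-linear models with latent variables. *Psychometrika*, 74:191–210.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25:258–272.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18(2):95–138.

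Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, J., Xu, G., and Ying, Z. (2013). Theory of the self-learning Q-matrix. *Bernoulli*, 19(5A):1790–1817.

Maris, E. (1999). Estimating multiple classification latent class models. *Psychometrika*, 64:187–212.

Tatsuoka, K. K. (1983). Rule space: An approach for dealing with misconceptions based on item response theory. *Journal of Educational Measurement*, 20:345–354.

Templin, J. L. and Henson, R. A. (2006). Measurement of psychological disorders using cognitive diagnosis models. *Psychological Methods*, 11(3):287–305.

von Davier, M. (2008). A general diagnostic model applied to language testing data. *British Journal of Mathematical and Statistical Psychology*, 61:287–307.

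Xu, G. and Shang, Z. (2018). Identifying latent structures in restricted latent class models. *Journal of the American Statistical Association*, 113(523):1284–1295.

## Appendix

Section A contains the complete proof of Theorem 1. Section B proves Proposition 3 and Theorem 2.

## A. Proofs of the Main Results

**Lemma A.1.** *Suppose Assumptions 1 and 2 hold. Let $S,U\subseteq[J]$ be disjoint and let $L\subseteq[K]$.*

*(a) $V_S\subseteq F_L$ if and only if the items in $S$ measure only attributes in $L$.*

*(b) If $S$ contains a pure item for each attribute in $L$, then $V_S\supseteq F_L$.*

*(c) $\operatorname{rank}[\mathcal T]_{S,U}\le\dim V_S$, with equality if $U$ contains a pure item for every attribute.*

*Proof.* (a) For a single item this is Assumption 2. The general case follows from (3), because $F_L$ is closed under products and $V_j\subseteq V_S$ for $j\in S$.

(b) If $j$ is pure for $k$, then $V_j$ contains $1$ and a nonconstant function of $\alpha_k$, so it contains $\alpha_k$. By (3), $V_S$ contains $\prod_{k\in L'}\alpha_k$ for every $L'\subseteq L$.

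(c) The inequality follows from (2). If $U$ contains a pure item for every attribute, then $\Lambda_U$ has rank $2^K$ by (b). Since all $p_{\boldsymbol\alpha}>0$, the matrix $\operatorname{diag}(\mathbf p)\Lambda_U^\top$ has full row rank, and multiplying $\Lambda_S$ by it preserves rank. $\square$

### A.1. Proof of Proposition 1

(a) Removing one item leaves a pure item for every attribute. By Lemma A.1(c), the rank is $\dim V_j$. This equals 1 exactly when $\boldsymbol\lambda_j$ is constant, that is, when $\mathbf q_j=\mathbf 0$.

(b) If $i$ and $j$ are two-valued with the same split, then $\Lambda_{\{i,j\}}$ has only two distinct columns, so the rank is at most 2.

Conversely, suppose the rank is at most 2. If $i$ and $j$ are pure for the same attribute $k$, both are two-valued and split the profiles by $\alpha_k$, as required. Otherwise, removing them leaves a pure item for every attribute, and Lemma A.1(c) gives $\dim V_{\{i,j\}}\le2$. The subspaces $V_i$ and $V_j$ each contain $1$ and a nonconstant function. Hence

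$$
V_i=V_j=V_{\{i,j\}}=\operatorname{span}\{1,f\}
$$

for some nonconstant $f$. By (3), $f\cdot f\in V_{\{i,j\}}$, so $f^2=af+b$ for some constants $a,b$. A quadratic has at most two roots, so $f$ takes exactly two values. By the display, $\boldsymbol\lambda_i$ and $\boldsymbol\lambda_j$ have the same level sets as $f$. Thus $i$ and $j$ are two-valued with the same split.

Finally, items with the same split depend on the same attributes, so $\mathbf q_i=\mathbf q_j$. Under Assumption 3, this common row must be some $\mathbf e_k$. $\square$

### A.2. Proof of Proposition 2

Put $B=(S\setminus\{s_k\})\cup\{j\}$ and $L=[K]\setminus\{k\}$. By Lemma A.1(c), the rank in question is $\dim V_B$. By Lemma A.1(b), $V_B$ contains $F_L$, which has dimension $2^{K-1}$. By Lemma A.1(a), the inclusion is strict if and only if $q_{jk}=1$. $\square$

### A.3. Proof of Theorem 1

By Proposition 1, Step 1 links two items exactly when they are pure for the same attribute. Each attribute has at least two pure items, so the components with at least two items are the $K$ sets of pure items. Number the attributes in the order of these components. By Proposition 2, Step 2 returns $Q$. The procedure uses only $\mathcal T$, which gives the uniqueness statement. $\square$

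## B. Proofs of Supporting Results

### B.1. Proof of Proposition 3

Since $g_j$ is injective, $\boldsymbol\lambda_j$ and $\eta_j$ have the same level sets.

(a) If $q_{jk}=1$, changing $\alpha_k$ changes $\eta_j$ by $\pm\beta_{j,\{k\}}\neq0$. This gives Assumption 2. If item $j$ measures two attributes with effects $x,y\ne0$, then $\eta_j-\beta_{j0}$ takes the values $0,x,y,x+y$. Three of these are distinct: $0,x,y$ if $x\ne y$, and $0,x,2x$ if $x=y$. So no multi-attribute item is two-valued, and Assumption 3 holds.

(b) Let $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ differ in some coordinate $k$ with $q_{jk}=1$. Then $\eta_j(\boldsymbol\alpha)-\eta_j(\boldsymbol\alpha')$ is linear in the coefficients and contains $\beta_{j,\{k\}}$ with factor $\pm1$. It therefore vanishes only on a proper subspace. Outside these finitely many subspaces, $\boldsymbol\lambda_j$ takes a different value at each configuration of the attributes that $j$ measures. Assumption 2 follows. So does Assumption 3, because each multi-attribute item has at least four distinct response distributions. $\square$

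### B.2. Proof of Theorem 2

(a) By (2), every unfolding has rank at most $2^K$. By Lemma A.1(b) and (c), equality holds when $S$ and $U$ each contain a pure item for every attribute.

(b) Take an admissible model with tensor $\mathcal T$. By (a), it has $K$ attributes. Choose two of its pure items for each attribute. They form a frame by Proposition 1 and the proof of (a). By Proposition 2, the output is that model's $Q$-matrix.

Conversely, take any frame and work in the given model. By Proposition 1, $s_k$ and $u_k$ are two-valued with a common split. Let $h_k$ be the indicator of either block of that split, and put

$$
\mathbf h=(h_1,\dots,h_K):\{0,1\}^K\to\{0,1\}^K.
$$

Profiles with the same image under $\mathbf h$ give equal columns of $\Lambda_S$, where $S=\{s_1,\dots,s_K\}$. By (2) and the definition of a frame, $\Lambda_S$ has rank $2^K$. Hence $\mathbf h$ is injective, and so it is a bijection.

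Take $\mathbf A'=\mathbf h(\mathbf A)$ as a new attribute profile. Its proportions are positive, the response functions are $\boldsymbol\lambda_j\circ\mathbf h^{-1}$, and the tensor is still $\mathcal T$. Let $Q'$ record the actual dependence of these functions on the new attributes. Items $s_k$ and $u_k$ are pure for the $k$th new attribute, so the new model is admissible. By Proposition 2, the output of the frame is $Q'$.

(c) In this construction, $s_k$ and $u_k$ have the same row of $Q$. If they are pure, their split is given by a coordinate and is monotone. Otherwise it is monotone by hypothesis. We may therefore choose every $h_k$ nondecreasing, so that $\mathbf h$ is an order-preserving bijection.

Every profile lies on a strictly increasing chain of $K+1$ profiles, and along any such chain the number of ones runs through $0,1,\dots,K$. Since $\mathbf h$ maps such chains to such chains, it preserves the number of ones. Thus $\mathbf h(\mathbf e_k)=\mathbf e_{\pi(k)}$ for some permutation $\pi$. Whenever $\alpha_k=1$, we have $\mathbf h(\boldsymbol\alpha)\ge\mathbf e_{\pi(k)}$, and counting ones gives $\mathbf h(\boldsymbol\alpha)=\sum_k\alpha_k\mathbf e_{\pi(k)}$. So $\mathbf h$ permutes the coordinates, and $Q'$ is a column permutation of $Q$. $\square$
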